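# Frozen Elites and Exclusion in Stochastic Meritocracies: A Critical Exponent Set by Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when meritocratic selection shuts one of two groups out of a scarce program altogether. The setting is the continuous-ability model that Pokharel, Sen, Das and Ziani (2025) introduced and explored by simulation. In each generation the top fraction $\alpha$ of the population is admitted and passes on an ability boost of mean $m$. Rejected members of the leading group pass on an affinity boost of mean $\mu$. We prove that exclusion has a sharp threshold at $\mu=m$, whatever the capacity and population size. Below it, the set of admitted families eventually freezes. At and above it, one group ends up with every seat. Capacity instead determines how the threshold is approached. Suppose that affinity boosts are non-negative, or that one group has a sufficient head start. Then, in a large population, the trailing group's final share of seats vanishes like $(m-\mu)^{2\beta+o(1)}$. At the threshold, a trailing group of size $N$ loses its last seat after $N^{1/\beta+o(1)}$ generations. We determine $\beta$ exactly, as half of a zero of a parabolic cylinder function. It decreases continuously from $\infty$ to $0$ as capacity grows from $0$ to $1/2$.

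## 1 Introduction

Selective institutions reward ability, and they also produce it. When the gains from admission are inherited, each round of selection shapes the applicants of the next. A rule that looks only at merit can then have lasting effects on which groups are represented.

Pokharel et al. [18] examine this feedback for two initially identical groups. Their central mechanism is an *affinity advantage*: members of the group that is ahead receive some benefit even when they are rejected. In a model with two ability types, they show that the trailing group is excluded at the fixed point once this advantage reaches $2\alpha(1-p)/(1-2\alpha)$. Here $\alpha$ is the capacity and $p$ is the success probability of an admitted student, so more capacity raises the threshold. They also propose a richer model, in which ability is a real number that accumulates over generations. Their simulations of it show lasting separation, which weakens as capacity grows.

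This leaves a natural question. **When ability accumulates, how strong must affinity be to exclude a group, and what protection does extra capacity provide?**

The answer differs from the two-type case. Exclusion becomes certain exactly when affinity is worth as much as college on average, and capacity has no effect on this threshold. Below the threshold, turnover dies out exponentially fast, and the same families eventually hold the seats forever.

Our main result describes the transition between the two regimes. Near the threshold, the leading group has a safety net. Its rejected families keep pace with the admitted ones and can return, whereas rejected families of the trailing group soon fall behind for good. To keep a seat, a trailing family must stay above a moving cutoff generated by the other group. The chance of doing so for $t$ generations decays like $t^{-\beta}$, and we compute $\beta$. Capacity thus changes the *exponent* of the trailing group's decline. With the base variances of [18], exclusion at the threshold takes about $N^2$ generations when 19% of the population is admitted, and about $N$ generations when 2.4% is.

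**Paper Structure.**

a) Section 2 reviews earlier work, and Section 3 specifies the model.

b) Section 4 states the threshold (Theorem 1), the large-population limit below it (Theorem 2), and the critical exponent (Theorem 3).

c) Section 5 discusses the scope of the results. Appendix A contains all proofs.

## 2 Background and related work

**Long-term Dynamics and Fairness.** Feedback from decisions to future qualifications is studied in [11, 15, 22]. Bowles, Loury and Sethi [3] show how network spillovers can sustain inequality between equally able groups. Recent work treats stratification under endogenous selection [21] and the amplification of relative inequality by scarcity [16]. The closest work is [18], whose evidence on the continuous model is numerical. We know of no earlier theorem about that model.

**Rank-based Particle Systems.** The model is a discrete-time relative of diffusions whose coefficients depend on rank [17], or on rank and identity [12]. Such systems are known to be unstable when the top ranks have the larger drift [17], and our freezing result is a quantitative instance of this. For a single species, large-population limits solve nonlinear diffusion equations [13]. A Stefan problem with a square-root front appears for the Atlas model in [5]. Limits of this kind describe the bulk of the population. We need to count a vanishing fraction of it, down to the last individual, over times polynomial in $N$.

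**Square-root Boundaries.** Power laws for survival against a square-root boundary go back to Breiman [4]. The one-sided Brownian case is treated by Uchiyama [19], and random walks in [7, 8]. The boundary in these works is given in advance. Replacing a crowd of independent walkers by an effective square-root boundary is a heuristic of Krapivsky and Redner [14]. Ben-Naim and Krapivsky [2] study rank-persistence exponents of independent walkers by approximation and simulation. Here the walkers interact, and we must identify the boundary and prove that the cutoff follows it.

**Borrowed Tools.** We use Neumann's similarity solution of the two-phase heat equation [6] and a quantitative form of Oleinik's uniqueness argument (see [20]). We also use strong approximation [10] and Harris's inequality [9], both standard in persistence problems (see [1]).

## 3 Model

Groups $A$ and $B$ each consist of $N$ families, with one member per generation. Family $j$ has ability $a_j(t)$ in generation $t$. Initial abilities are independent, with law $\mathcal N(0,1)$ in $A$ and $\mathcal N(-d,1)$ in $B$. The head start $d\ge0$ is fixed, and $d=0$ makes the groups identical.

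### Selection Rule

Fix $0<\alpha<1/2$. College admits the $C=\lfloor2\alpha N\rfloor\ge1$ individuals of highest ability. The group with more admits is *leading* and the other is *trailing*. In a tie the previous leader keeps its status, and a fair coin decides a tie at $t=0$. We write $n(t)$ for the number of seats held by the trailing group.

### Ability Transitions

Abilities evolve by

$$
a_j(t+1)=a_j(t)+\lambda_j(t)+
\begin{cases}
J_j(t)&\text{if $j$ is admitted at time $t$,}\\
\mu W_j(t)&\text{if $j$ is rejected and its group leads at time $t$,}\\
0&\text{otherwise.}
\end{cases}
$$

The variables $\lambda_j(t),J_j(t),W_j(t)$ are mutually independent and independent of the initial abilities. Their laws are as follows.

- The noise $\lambda$ is $\mathcal N(0,\sigma_\lambda^2)$, with $\sigma_\lambda>0$.
- The inherited college boost $J$, written $\theta I$ in [18], is Gamma distributed with mean $m>0$.
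- The variable $W$ has mean $1$ and a finite moment generating function near $0$. The parameter $\mu\ge0$ is the mean affinity boost. The experiments of [18] use $W\sim\mathcal N(1,1/4)$.

We set

$$
\delta=m-\mu,\qquad \sigma_1^2=\sigma_\lambda^2+\operatorname{Var}J,\qquad \sigma_2^2=\sigma_\lambda^2+m^2\operatorname{Var}W .
$$

*Remark 1.* Selection in [18] is described in terms of standardized abilities, which give the same ranking. We analyze the recursion displayed there, in which raw ability is inherited. If the standardized values were inherited instead, the model would be mean-reverting and our theorems would not apply. We do not claim to reproduce the numerical values in [18].

Our first theorem needs no further hypothesis. The large-population results use the following one, which serves only to show that the initial leader stays ahead.

**Assumption 1.** One of the following holds.

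a) The groups start identically ($d=0$), and $W\ge0$.

b) $W$ may take negative values, $\mu\ge\mu_0$ for a fixed $\mu_0>0$, and $d\ge d_0$. The constant $d_0$ depends only on $\mu_0$, $\alpha$ and the laws of $\lambda,J,W$.

## 4 Main Results

We first locate the threshold, then study large populations below it, and finally describe the transition. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

### 4.1 Freezing and Exclusion

Let $R(t)$ be the number of families admitted at time $t$ that were rejected at time $t-1$.

**Theorem 1.** *Fix $N$ and $\alpha$.*

a) *If $\mu<m$, then almost surely the admitted set is eventually constant. Every set of $C$ families is the final one with positive probability. Moreover, there are constants $K,\kappa>0$, independent of $N$ and $\mu$, such that for all $T\ge0$,*

$$
\mathbb E\sum_{t>T}R(t)\le KN\delta^{-2}e^{-\kappa\delta^2T}. \tag{1}
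$$

b) *If $\mu\ge m$, then almost surely one group holds every seat from some generation on.*

The proof is in Appendix A.2. In both cases the limit $n(\infty)$ exists. For fixed $\mu<m$, inequality (1) shows that w.h.p. no seat changes hands after $O(\log N)$ generations. This includes $\mu=0$. Thus the recurring cycles of separation and parity found in the two-type model do not continue when ability accumulates.

### 4.2 Large Populations

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $0<\mu<m$. Then w.h.p. the initial leader leads forever, and $n(\infty)/C$ converges in probability to a constant $s(\mu)\in(0,1/2)$. Under Assumption 1(a), $s(\mu)\to1/2$ as $\mu\to0$.*

The proof is in Appendix A.4. From an identical start, chance decides which group leads, but the size of its final lead is deterministic. Every positive affinity advantage creates a permanent gap, as the simulations of [18] suggest. A small advantage, however, creates only a small gap.

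### 4.3 The Critical Exponent

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The hazard rate $H(x)=\varphi(x)/\Phi(-x)$ increases strictly from $0$ to $\infty$. Let $\nu(x)$ be the smallest positive zero of $\nu\mapsto D_\nu(x)$, where $D_\nu$ is the parabolic cylinder function. The map $x\mapsto\nu(x)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$.

**Definition 1 (Critical exponent).** Let $z$ be the solution of

$$
(1-2\alpha)\,\sigma_2\,H(-z/\sigma_2)=2\alpha\,\sigma_1\,H(z/\sigma_1), \tag{2}
$$

and put $\beta=\tfrac12\,\nu(z/\sigma_1)$.

The ratio $H(-z/\sigma_2)/H(z/\sigma_1)$ decreases strictly from $\infty$ to $0$. Hence $z$ exists, is unique, and decreases from $+\infty$ to $-\infty$ as $\alpha$ runs over $(0,1/2)$. It follows that **$\beta$ decreases continuously from $\infty$ to $0$ as capacity grows**. The distributions of the noise and the boosts enter only through $\sigma_2/\sigma_1$.

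**Theorem 3.** *Suppose that Assumption 1 holds. Let $N\to\infty$, and let $\mu\le m$ and $t\in\mathbb N\cup\{\infty\}$ depend on $N$ in such a way that*

$$
\tau:=\min\{t,\ (m-\mu)^{-2}\}\to\infty .
$$

*Fix any $c>0$.*

a) *If $\tau\le N^{1/\beta-c}$, then $n(t)=N\tau^{-\beta+o(1)}$, where the $o(1)$ tends to $0$ in probability.*

b) *If $\tau\ge N^{1/\beta+c}$, then w.h.p. the trailing group has no seat at time $t$ or at any later time.*

*Proof sketch.* Subtract $mt$ from all abilities. Until time $\delta^{-2}$ the leading group has negligible drift and soon holds nearly all seats. Its top fraction $2\alpha$ diffuses with variance $\sigma_1^2$, and the rest with variance $\sigma_2^2$. Balancing the flux between these two parts places the cutoff at $z\sqrt t$. A trailing family keeps its seat essentially as long as its own random walk stays above this curve, which has probability $t^{-\beta+o(1)}$. Shortly after time $\delta^{-2}$, the bound (1) stops the losses. The full proof is in Appendix A.5. ∎

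**Corollary 1.** *Suppose that Assumption 1 holds.*

a) *As $\mu\uparrow m$, we have $s(\mu)=(m-\mu)^{2\beta+o(1)}$.*

b) *At $\mu=m$, the last generation in which the trailing group holds a seat is $N^{1/\beta+o(1)}$.*

c) *Let $\mu=m-N^{-x}$. The trailing group ends with $N^{1-2\beta x+o(1)}$ seats if $0<x<1/(2\beta)$, and w.h.p. with none if $x>1/(2\beta)$.*

For a positive integer $k$, we have $\nu(x)=k$ when $x$ is the largest zero of the Hermite polynomial $\mathrm{He}_k$. Thus $\nu(0)=1$, $\nu(1)=2$ and $\nu(\sqrt3)=3$. The base parameters of [18] give $m=1$, $\sigma_1^2=5/4$ and $\sigma_2^2=1/2$. Solving (2) for $\alpha$ yields the following values, with $o(1)$ terms omitted.

| Capacity $\alpha$ (rounded) | $\beta$ | Final share near the threshold | Time to exclusion at the threshold |
|---|---|---|---|
| $0.194$ | $1/2$ | $m-\mu$ | $N^2$ |
| $0.0239$ | $1$ | $(m-\mu)^2$ | $N$ |
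| $0.00139$ | $3/2$ | $(m-\mu)^3$ | $N^{2/3}$ |

## 5 Discussion and Conclusion

Capacity protects the trailing group in both models of [18], but in different ways. With two types, it raises the affinity level needed for exclusion. With accumulating ability, it leaves that level unchanged and lowers the exponent at which representation disappears.

**Limitations of Modeling Choices.** Our results rely on full inheritance of ability. Regression to the mean would allow long-rejected families to return. Theorems 2 and 3 cover Gaussian affinity boosts only with a head start. From an identical start, we have not ruled out that occasional negative boosts overturn the early lead. We also determine exponents only, so constant and logarithmic factors remain open.

**Impact.** In this model, selection never looks at group membership, and admitted students of both groups gain equally. Exclusion arises entirely from what happens after rejection. An audit of admissions decisions and graduate outcomes would therefore find equal treatment in every generation, even while one group loses all of its seats.

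## Appendix A. Proofs of Theoretical Results

### A.1 Preliminaries

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They may depend on $\alpha$, $d$ and the laws of $\lambda,J,W$. Unless stated otherwise, they do not depend on $N$, on time, or on $\mu\in[0,m]$.

**The moving frame.** Put $X_j(t)=a_j(t)-mt$, and let the *cutoff* $h(t)$ be the $(C+1)$-th largest of these values. Almost surely the values are distinct, so $j$ is admitted exactly when $X_j(t)>h(t)$. Given the history $\mathcal F_t$, the increments $\xi_j(t)=X_j(t+1)-X_j(t)$ are independent, with these laws:

| Status of $j$ | Increment | Mean |
|---|---|---|
| admitted | $\lambda+J-m$ | $0$ |
| rejected, leading | $\lambda+\mu W-m$ | $-\delta$ |
| rejected, trailing | $\lambda-m$ | $-m$ |

By the exponential moment assumptions, for a large enough constant $v$ all three laws satisfy

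$$
\mathbb E\,e^{u(\xi-\mathbb E\xi)}\le e^{vu^2}\qquad\text{for }|u|\le m/(4v). \tag{3}
$$

One $v$ works for all $\mu\in[0,m]$. For $\mu>m$ it may depend on $\mu$. The maximal inequality for non-negative supermartingales also gives, for $x,y>0$,

$$
\mathbb P\Big(\sum_{r<k}\lambda_j(r)>x+yk\text{ for some }k\Big)\le e^{-2xy/\sigma_\lambda^2}. \tag{4}
$$

**The pinned process.** In the *pinned* process, $A$ is treated as the leader in every generation, whatever the seat counts. There, $n(t)$ denotes the number of seats of $B$. We write $n^*(r)$ for the number of $B$-families admitted at least once at a time $t\ge r$.

**Free walks.** Define

$$
S_j(t)=X_j(0)+\sum_{r<t}\big(\lambda_j(r)+J_j(r)-m\big).
$$

These walks are independent, and their laws do not involve $N$ or $\mu$. We have $X_j=S_j$ up to and including the first rejection of $j$. In the pinned process, $X_j\le S_j$ at all times for $j\in B$, because $J\ge0$.

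**Cited results.** Let $\mathsf B$ be a standard Brownian motion.

- **Square-root boundaries** ([19]; see also [7]). For each $x\in\mathbb R$, as $T\to\infty$,
$$\mathbb P\big(\mathsf B(r)>x\sqrt r\text{ for }1\le r\le T\big)=T^{-\nu(x)/2+o(1)}.$$
Equivalently, $\nu(x)/2$ is the principal Dirichlet eigenvalue on $(x,\infty)$ for the stationary Ornstein–Uhlenbeck process $e^{-u/2}\mathsf B(e^u)$.
- **Strong approximation** [10]. Let $S$ be a walk from $0$ whose i.i.d. steps have mean $0$, variance $\sigma^2$ and a finite moment generating function near $0$. It can be coupled with $\mathsf B$ so that, for all $T\ge1$ and $x>0$,
$$\mathbb P\Big(\max_{k\le T}|S(k)-\sigma\mathsf B(k)|>K\log T+x\Big)\le Ke^{-\kappa x}.$$
- **Harris's inequality** [9]. For events that are increasing in a finite family of independent real random variables, the probability of the intersection is at least the product of the probabilities.

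### A.2 Proof of Theorem 1

**Part (a).** For $0<u\le m/(4v)$, define

$$
P(t)=\sum_{j\text{ admitted at }t}e^{-uX_j(t)},\qquad Q(t)=\sum_{j\text{ rejected at }t}e^{uX_j(t)} .
$$

Let $P^+(t)$ and $Q^+(t)$ be the sums over the same index sets, with $X_j(t+1)$ in place of $X_j(t)$. Among all choices of $C$ admits, choosing the largest values minimizes both sums. Hence $P(t+1)\le P^+(t)$ and $Q(t+1)\le Q^+(t)$. By (3),

$$
\mathbb E[P^+(t)\mid\mathcal F_t]\le e^{vu^2}P(t),\qquad \mathbb E[Q^+(t)\mid\mathcal F_t]\le e^{vu^2-u\delta}Q(t). \tag{5}
$$

The number of families that lose a seat at time $t$ equals the number $R(t)$ that gain one. If $h(t)\ge-\delta t/2$, every family gaining a seat is above $-\delta t/2$. Otherwise, every family losing a seat is below $-\delta t/2$. In either case,

$$
R(t)\le e^{u\delta t/2}Q^+(t-1)+e^{-u\delta t/2}P^+(t-1).
$$

Taking $u=\delta/(4v)$ and iterating (5) gives

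$$
\mathbb E[R(t)\mid\mathcal F_0]\le\big(P(0)+Q(0)\big)\,e^{-\delta^2t/(16v)}. \tag{6}
$$

Since $\mathbb E[P(0)+Q(0)]\le KN$, summing proves (1). In particular, $\sum_tR(t)$ is almost surely finite. The argument does not depend on which group leads, so (1) also holds for the pinned process.

Now fix a set of $C$ families. With positive probability, they all start above $L$ and all others start below $-L$. On this event $P(0)+Q(0)\le2Ne^{-uL}$. For large $L$, (6) makes the conditional expectation of $\sum_tR(t)$ less than $1$. So with positive probability this set holds the seats forever.

**Part (b).** Here constants may depend on $N$ and $\mu$, but not on the current state. We proceed in three steps.

*Step 1: From any state, the leader keeps the lead forever with probability at least some $p_0>0$.*

Call the current time $0$, suppose that $A$ leads, and translate so that $h(0)=0$. Let $B_0$ be the set of rejected $B$-families. Consider the event that, in the first step, every admitted family has increment at least $L$ and every family in $B_0$ has increment at most $-L$. Its probability has a positive lower bound depending on $L$ but not on the state.

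Take $u=m/(4v)$. On this event $P(1)\le Ce^{-uL}$. The first inequality in (5) holds for every $\mu$, so $e^{-vu^2(t-1)}P(t)$ is a supermartingale for $t\ge1$. With probability at least $1-Ce^{-uL}$ it stays below $1$. In that case every admitted family satisfies $X_j(t)>-m(t-1)/4$, at every $t\ge1$.

By (4), with probability at least $1-Ne^{-\kappa L}$, we also have

$$
\sum_{r=1}^{t-1}\lambda_j(r)\le L+\tfrac34m(t-1)\qquad\text{for all }t\ge1,\ j\in B_0.
$$

Fix $L$ so that both events hold with probability at least $1/2$. On them we argue by induction. If $A$ has led and $B_0$ has been rejected before time $t$, then $X_j(t)\le-m(t-1)/4$ for $j\in B_0$. So $B_0$ is rejected at time $t$ too. Group $B$ then has no more seats than at time $0$, and $A$ still leads.

*Step 2: In the pinned process, from any state, $B$ is almost surely excluded eventually.*

Condition on all the noise and boosts of $B$. The increments of $A$-families still satisfy (3) and have non-negative mean. For large $T$ and $u=T^{-1/2}$, the process $\exp\{-u(X_j(t)-X_j(0))-vu^2t\}$ is therefore a supermartingale for each $j\in A$. With conditional probability at least $1/2$, all $N$ of them stay below $2N$.

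Put $L=1+v+\log(2N)$. If $T$ is large enough, depending on the state, it follows that

$$
X_j(t)>-L\sqrt T-\tfrac m2(t-T)\qquad\text{for all }t\ge T,\ j\in A. \tag{7}
$$

Next consider the event that every $j\in B$ satisfies

$$
S_j(T)\le-(L+1)\sqrt T\qquad\text{and}\qquad\sum_{r=T}^{t-1}\lambda_j(r)\le\sqrt T+\tfrac m2(t-T)\quad\text{for all }t\ge T.
$$

It is determined by the variables on which we conditioned. By the central limit theorem and (4), its probability tends to $\Phi(-(L+1)/\sigma_1)^N>0$ as $T\to\infty$.

When this event and (7) both hold, induction on $t\ge T$ shows that each $B$-family stays at or below the right side of (7). It is then below all $N>C$ members of $A$, and is rejected. So the probability of eventual exclusion has a positive lower bound that is uniform in the state. By the Markov property and Lévy's zero–one law, this probability is $1$.

*Step 3.* On the event of Step 1, the true process agrees with the process pinned to the current leader. By Step 2, from any state some group is eventually excluded with probability at least $p_0$. Lévy's zero–one law again raises this to $1$. ∎

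### A.3 Estimates for the Pinned Process

Throughout this subsection the process is pinned and $0\le\mu\le m$. We begin with rough bounds on the cutoff.

**Lemma 1.** *There is a constant $K_0$, independent of $d$, with the following property. For every $T\ge2$, with probability at least $1-K(\log T)/N$,*

$$
h(t)\ge-\delta t-K_0(t+1)^{2/3}\qquad\text{for all }t\ge0, \tag{8}
$$

$$
-\delta t-K_0\sqrt{t+1}\le h(t)\le K_0\sqrt{t+1}\qquad\text{for all }t\le T. \tag{9}
$$

*Proof.* Define

$$
Z_j(t)=X_j(0)-\mathbb EX_j(0)+\sum_{r<t}\big(\xi_j(r)-\mathbb E[\xi_j(r)\mid\mathcal F_r]\big),\qquad V(t)=\frac1N\sum_jZ_j(t)^2.
$$

Then $X_j(t)\le Z_j(t)$ for all $j$, and $X_j(t)\ge Z_j(t)-\delta t$ for $j\in A$. At least $2\alpha N$ families are at or above $h(t)$. At least $(1-2\alpha)N$ members of $A$ are at or below it. Hence

$$
-\delta t-\sqrt{V(t)/(1-2\alpha)}\le h(t)\le\sqrt{V(t)/(2\alpha)} .
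$$

The Doob decomposition gives $V(t)\le K(t+1)+M(t)$, where $M$ is a martingale with $M(0)=V(0)-2$. The increments $\xi_j(r)$ are conditionally independent with bounded fourth moments. So the step of $M$ at time $r$ has variance at most $K(r+1)/N$, and $\mathbb EM(t)^2\le K(t+1)^2/N$. Doob's inequality yields

$$
\mathbb P\Big(\max_{t<2^{k+1}}|M(t)|>x\Big)\le\frac{K4^k}{Nx^2}.
$$

For (8), take $x=2^{4k/3}$ and sum over $k\ge0$. For (9), take $x=2^k$ and sum over $k\le\log_2(T+1)$. None of these constants involves $d$. ∎

Write $b(y)=\nu(y/\sigma_1)/2$. This function is positive and continuous, and $b(z)=\beta$.

**Lemma 2.** *Let $S$ be the free walk of a $B$-family, and fix $y\in\mathbb R$.*

a) *For fixed $0<e_1<e_2$, as $T\to\infty$,*
$$\mathbb P\big(S(t)>y\sqrt t\text{ for }T^{e_1}\le t\le T^{e_2}\big)=T^{-(e_2-e_1)b(y)+o(1)}.$$

b) *There is $K=K(y)$ such that, for all $1\le T_1\le T_2$,*
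$$\mathbb P\big(S(t)>y\sqrt{t+1}\text{ whenever }T_1\le t+1\le T_2\big)\ge(2T_2/T_1)^{-K}.$$

*Proof.* (a) Apply strong approximation, together with Gaussian tail bounds for $S(0)$ and for the oscillation of $\mathsf B$ on unit intervals. Outside an event whose probability is smaller than every power of $1/T$, we have $|S(t)-\sigma_1\mathsf B(r)|\le\log^2T$ whenever $t\le T^{e_2}$ and $|r-t|\le1$.

This error is $o(\sqrt t)$ on the given range. So for any $\gamma>0$, our event lies between the corresponding events for $\sigma_1\mathsf B$ with $y+\gamma$ and $y-\gamma$, up to the exceptional event. Apply Brownian scaling and the cited exponent, and let $\gamma\to0$.

(b) Consider the event that $S(t)>y\sqrt{t+1}$ on the block $2^k\le t+1<2^{k+1}$. Its probability is positive for each $k$ and has a positive limit by Donsker's theorem. It is therefore bounded below uniformly in $k$. These events are increasing in $S(0)$ and the steps. At most $2\log_2(2T_2/T_1)$ blocks are needed, so Harris's inequality gives the claim. ∎

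The next lemma uses the fact that a $B$-family well below the cutoff almost never returns.

**Lemma 3.** *Suppose that $\delta\le m/8$ and that $T$ is sufficiently large.*

a) *Fix $y\in\mathbb R$, $\gamma>0$ and $0<e_1<e_2$. Consider the event that (8) holds and $h(t)\ge y\sqrt t$ for $T^{e_1}\le t\le2T^{e_2}$. On this event, $n^*(T^{e_2})$ is at most a binomial variable with $N$ trials and success probability $T^{-(e_2-e_1)b(y-\gamma)+o(1)}$.*

b) *There is $b_0>0$ with the following property. If $2T\le\delta^{-2}$, then on the event that (8) holds and (9) holds up to time $2T$, the count $n^*(T)$ is at most a binomial variable with $N$ trials and success probability at most $T^{-b_0}$.*

*Proof.* (a) Let $j\in B$. Suppose that some integer $r\in[T^{e_1},T^{e_2}]$ satisfies

$$
S_j(r)\le(y-\gamma)\sqrt r\qquad\text{and}\qquad\sum_{k=r}^{t-1}\lambda_j(k)\le\gamma\sqrt r+\tfrac m2(t-r)\quad\text{for all }t\ge r. \tag{10}
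$$

We show by induction that $j$ is rejected at every $t\ge r$. If it has been rejected at times $r,\dots,t-1$, then $X_j(r)\le S_j(r)$ gives

$$
X_j(t)\le y\sqrt r-\tfrac m2(t-r).
$$

For $r\le t\le2r$ and $\sqrt r\ge|y|/m$, this is at most $y\sqrt t\le h(t)$. For $t\ge2r$ it is at most $|y|\sqrt t-mt/4$, which is below the right side of (8) when $r$ is large. In both cases $j$ is rejected at time $t$.

Thus $n^*(T^{e_2})$ is at most the number of $j\in B$ for which no such $r$ exists. These events are independent and equally likely. By Lemma 2(a) and (4), their probability is at most

$$
T^{-(e_2-e_1)b(y-\gamma)+o(1)}+\sum_{r\ge T^{e_1}}e^{-m\gamma\sqrt r/\sigma_\lambda^2},
$$

and the sum is negligible.

(b) For $1\le t\le2T\le\delta^{-2}$, (9) gives $h(t)\ge-(1+2K_0)\sqrt t$. Apply (a) with $y=-(1+2K_0)$, $\gamma=1$, $e_1=1/2$ and $e_2=1$. ∎

We also need the large-population limit over a fixed number of generations. Given $\mu$, let $Y_A$ and $Y_B$ be single families, one from each group, that follow the pinned dynamics against deterministic cutoffs $h_0,h_1,\dots$. Define these cutoffs recursively by

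$$
p_A(t)+p_B(t)=2\alpha,\qquad\text{where }p_i(t)=\mathbb P(Y_i(t)>h_t).
$$

Each $Y_i(t)$ contains an independent Gaussian summand, so it has a positive density. Hence $h_t$ exists and is unique.

**Lemma 4.** *Let $N\to\infty$, with affinity parameters $\mu_N\to\mu$. For each fixed $t$, we have $h(t)\to h_t$ and $n(t)/N\to p_B(t)$ in probability. Moreover, $p_B(t)$ is continuous in $\mu$.*

*Proof.* Run each family's own initial ability, noise and boosts against the cutoffs $h_t$, with parameter $\mu$. This gives independent copies $Y_j$ of $Y_A$ and $Y_B$. We show by induction that $X_j(t)-Y_j(t)\to0$ in probability. The law of this difference is the same for all $j$ in a group, and it vanishes at $t=0$.

Assume the claim at time $t$. By the law of large numbers, each group's empirical distribution converges to the law of $Y_i(t)$. Since these laws have positive densities, $h(t)\to h_t$ and $n(t)/N\to p_B(t)$. Also, $X_j(t)$ and $Y_j(t)$ receive the same admission decision w.h.p. This proves the claim at time $t+1$.

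Convergence holds along every sequence $\mu_N\to\mu$, so a diagonal argument gives continuity. ∎

### A.4 Proof of Theorem 2

We first prove convergence and positivity for the pinned process. We then show that the true process agrees with a pinned one w.h.p. Constants may depend on $\mu$ whenever $\mu<m$ is fixed.

**Convergence.** By (1) and Lemma 4, $p_B(t)$ has a limit $p_B(\infty)$, and

$$
|p_B(\infty)-p_B(T)|\le K\delta^{-2}e^{-\kappa\delta^2T}, \tag{11}
$$

with the constants of (1). The same bound holds for $\mathbb E|n(\infty)-n(T)|/N$. Letting $N\to\infty$ and then $T\to\infty$ shows that

$$
n(\infty)/C\to s(\mu):=p_B(\infty)/(2\alpha)\qquad\text{in probability.}
$$

By Lemma 4 and (11), $s$ is continuous on $[0,m)$. When $d=0$, symmetry gives $s(0)=1/2$.

**Positivity.** By Lemmas 1 and 4, the cutoffs $h_t$ satisfy (9) for all $t$. Lemma 2(b) then gives $p_B(T)\ge T^{-K}$ for $T\ge2$. For large $T$ this exceeds the right side of (11), so $s(\mu)>0$.

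**Lemma 5.** *Suppose that Assumption 1 holds. Let $N\to\infty$, with either $\mu\in(0,m)$ fixed, or $\mu\le m$ and $\mu\to m$. Then w.h.p. the true process coincides at all times with the process pinned to its initial leader. For fixed $\mu\in(0,m)$, we also have $s(\mu)<1/2$.*

*Proof. Under Assumption 1(b).* On the event (8), a $B$-family is never admitted if

$$
\big(X_j(0)+d\big)+\sum_{r<t}\lambda_j(r)\le d+\mu_0t-K_0(t+1)^{2/3}\qquad\text{for all }t\ge0.
$$

The law of the left side does not depend on $d$. By the strong law of large numbers, there is $d_0$ such that this event has probability at least $1-\alpha/2$ for $d\ge d_0$. These events are independent across families. So w.h.p. at most $(\alpha/2+o(1))N<C/2$ families of $B$ are ever admitted. Then $A$ always leads, and $s(\mu)\le1/4$.

*Under Assumption 1(a).* The processes pinned to $A$ and to $B$ are mirror images in law. It therefore suffices to show that, in the process pinned to $A$, w.h.p. $A$ has a strict majority of seats at every $t\ge1$.

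Drive $Y_A$ and $Y_B$ by the same initial ability, noise and boosts. The difference $Y_A-Y_B$ starts at $0$ and never decreases. Indeed, it changes by $0$ if both are admitted, by $J\ge0$ if only $Y_A$ is, and by $\mu W\ge0$ if neither is. With positive probability it is positive from time $1$ on. The Gaussian noise $\lambda(t-1)$ shifts both positions at time $t$ without affecting their difference. Hence

$$
p_A(t)-p_B(t)=\mathbb P\big(Y_B(t)\le h_t<Y_A(t)\big)>0\qquad\text{for }t\ge1. \tag{12}
$$

By Lemma 4, for any fixed $T$, group $A$ has a strict majority at times $1,\dots,T$ w.h.p. It remains to handle later times.

If $\mu\to m$, fix $T$ large enough for Lemma 3(b), with $T^{-b_0}\le\alpha/2$. Then w.h.p. $n^*(T)<C/2$, as required.

Now let $\mu<m$ be fixed. We claim that

$$
p_A(T)-p_B(T)\ge e^{-K\sqrt T}\qquad\text{for }T\ge2. \tag{13}
$$

Start from the event $Y_B(1)\le h_1<Y_A(1)$. For constants $L$ and $L'$, require also that $\lambda(1)\in[-L-1,-L]$ and $J(1)\ge L'\sqrt T$. Since $J$ is Gamma distributed, these requirements together have probability at least $e^{-K\sqrt T}$. Condition on them.

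- While $Y_B$ is rejected, its drift is $-m<-\delta$. For large $L$, with probability at least $3/4$ it stays below $-\delta t-K_0\sqrt{t+1}\le h_t$ for all $t\ge2$.
- While $Y_A$ is admitted, its drift is $0$. For large $L'$, Kolmogorov's inequality shows that with probability at least $3/4$ it stays above $K_0\sqrt{T+1}\ge h_t$ for $2\le t\le T$.

Both events hold with probability at least $1/2$, which proves (13).

Comparing (13) with (11) for large $T$ gives $s(\mu)<1/2$. Moreover, w.h.p. $A$ is ahead by at least $\frac12Ne^{-K\sqrt T}$ seats at time $T$. Each later replacement reduces this margin by at most $2$. By (1) and Markov's inequality, the probability that the margin is ever exhausted is at most $Ke^{K\sqrt T-\kappa\delta^2T}$. Letting $T\to\infty$ finishes the proof. ∎

By Lemma 5, and by symmetry in case (a), every w.h.p. statement about $B$ in the pinned process holds for the trailing group in the true process. This completes the proof of Theorem 2. ∎

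### A.5 Proof of Theorem 3

By Lemma 5 we may work with the pinned process. Assume for now that

$$
N\to\infty,\qquad\tau\to\infty,\qquad\tau\le\delta^{-2},\qquad\log\tau=O(\log N). \tag{14}
$$

We first locate the cutoff, and then bound the number of seats of $B$ from above and below.

**Lemma 6.** *Assume (14), and fix $0<\eta<1/4$ and $\gamma>0$. Then w.h.p.*

$$
|h(t)-z\sqrt t|\le\gamma\sqrt t\qquad\text{for all }\tau^\eta\le t\le\tau^{1-\eta}.
$$

*Proof.* For a bounded non-decreasing function $F$, write $[F](\omega)=\int e^{i\omega x}\,dF(x)$.

*Step 1: The limiting profile.* Define

$$
\Psi(u)=\tfrac12\sigma_2^2\min\{u,1-2\alpha\}+\tfrac12\sigma_1^2(u-1+2\alpha)_+,
$$

$$
U(y)=\begin{cases}(1-2\alpha)\,\Phi(y/\sigma_2)/\Phi(z/\sigma_2),&y\le z,\\[2pt] 1-2\alpha\,\Phi(-y/\sigma_1)/\Phi(-z/\sigma_1),&y\ge z.\end{cases}
$$

Then $U$ is a strictly increasing, Lipschitz distribution function with $U(z)=1-2\alpha$. On each side of $z$ we have $(\Psi\circ U)''=-yU'/2$. Equation (2) says precisely that $(\Psi\circ U)'$ is continuous at $z$.

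Hence $G_s(x)=U(x/\sqrt s)$ solves $\partial_sG=\partial_x^2\Psi(G)$ in the sense of distributions, with $G_0=\mathbf 1_{[0,\infty)}$. Differentiating in $x$ and taking Fourier transforms gives

$$
[G_s](\omega)=1-\omega^2\int_0^s[\Psi(G_r)](\omega)\,dr. \tag{15}
$$

*Step 2: Group $A$ nearly satisfies the same equation.* Let $T$ be a power of $2$ in $[\tau^\eta/2,\tau^{1-\eta}]$. Put $x_j(t)=X_j(t)/\sqrt T$. For $0\le s\le2$, let $F_s$ be the empirical distribution function of the points $x_j(\lfloor sT\rfloor)$, $j\in A$.

For $j\in A$, let $v_j(t)$ equal $\sigma_1^2$ if $j$ is admitted and $\sigma_2^2$ otherwise. The increment $\xi_j(t)$ has conditional mean $O(\delta)$ and second moment $v_j(t)+O(\delta)$. By Taylor's theorem,

$$
\mathbb E\big[e^{i\omega x_j(t+1)}\mid\mathcal F_t\big]=e^{i\omega x_j(t)}\Big(1-\frac{\omega^2v_j(t)}{2T}\Big)+O\Big(\frac{|\omega|\delta}{\sqrt T}+\frac{\omega^2\delta}T+\frac{|\omega|^3}{T^{3/2}}\Big).
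$$

The admitted members of $A$ are its top $C-n(t)$ members. The function $\Psi(F_{t/T})$ jumps by $\Psi(k/N)-\Psi((k-1)/N)$ at the $k$-th smallest point. Therefore

$$
\frac1N\sum_{j\in A}\frac{v_j(t)}2e^{i\omega x_j(t)}=[\Psi(F_{t/T})](\omega)+O\Big(\frac{n(t)+1}N\Big).
$$

Averaging over $j$ and summing over time, we obtain

$$
[F_s](\omega)=1-\omega^2\int_0^s[\Psi(F_r)](\omega)\,dr+E_s(\omega). \tag{16}
$$

The error satisfies

$$
\bar E(\omega):=\sup_{s\le2}\frac{|E_s(\omega)|}{|\omega|}\le K(1+\omega^2)\rho+\frac{M^*(\omega)}{|\omega|},
$$

where

$$
\rho=\frac1{\sqrt T}\Big(1+\frac1N\sum_{j\in A}|X_j(0)|\Big)+\delta\sqrt T+\frac1{NT}\sum_{t\le2T}\big(n(t)+1\big),
$$

and $M^*(\omega)$ is the largest modulus, up to time $2T$, of the martingale part of $[F_{t/T}](\omega)$. Each step of this martingale has variance at most $K\omega^2/(NT)$. Doob's inequality gives $\mathbb EM^*(\omega)^2\le K\omega^2/N$.

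We now bound $\rho$. By (14), $\delta\sqrt T\le\tau^{-\eta/2}$. By Lemma 1, Lemma 3(b) and Markov's inequality, w.h.p.

$$
n(t)\le N\tau^{-\eta b_0/4}\qquad\text{for all }t\ge\tau^{\eta/2}. \tag{17}
$$

Earlier times contribute at most $K\tau^{-\eta/2}$ to $\rho$. Hence there is $a>0$ such that $N\ge\tau^{2a}$ and, w.h.p., $\rho\le\tau^{-a}$ for all our values of $T$.

Put $\Lambda=\tau^{a/4}$. The first term in the bound on $\bar E$ contributes at most $K\Lambda^5\tau^{-2a}=K\Lambda^{-3}$ to $\int_{|\omega|\le\Lambda}\bar E^2$. The second contributes at most $K\Lambda/N\le K\Lambda^{-7}$ in expectation. There are $O(\log\tau)$ values of $T$. By Markov's inequality and a union bound, w.h.p. all of them satisfy

$$
\int_{|\omega|\le\Lambda}\bar E(\omega)^2\,d\omega\le\frac1\Lambda. \tag{18}
$$

*Step 3: Stability.* This step is deterministic and follows Oleinik's argument. Put $w_s=F_s-G_s$ and $g_s=\Psi(F_s)-\Psi(G_s)$. Both are integrable, with $L^2$ norms bounded over $s\in[0,2]$.

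With $\hat w(\omega)=\int e^{i\omega x}w(x)\,dx$, integration by parts gives $\hat w_s=(i/\omega)([F_s]-[G_s])$, and similarly for $\hat g_s$. Hence $|\hat w_s|,|\hat g_s|\le K/|\omega|$. Subtracting (15) from (16) gives

$$
|\hat w_s+\omega^2\Gamma_s|\le\bar E,\qquad\text{where }\Gamma_s=\int_0^s\hat g_r\,dr. \tag{19}
$$

Since $\Psi$ is increasing and Lipschitz, $w_rg_r\ge\kappa g_r^2$ pointwise. Apply Plancherel's identity, using (19) for $|\omega|\le\Lambda$ and the bound $K/|\omega|$ elsewhere:

$$
\begin{aligned}
\kappa\int_0^s\!\!\int|\hat g_r|^2\,d\omega\,dr&\le\operatorname{Re}\int_0^s\!\!\int\hat w_r\overline{\hat g_r}\,d\omega\,dr\\
&\le\frac K\Lambda-\frac12\int_{|\omega|\le\Lambda}\omega^2|\Gamma_s|^2\,d\omega+\int_0^s\!\!\int_{|\omega|\le\Lambda}\bar E\,|\hat g_r|\,d\omega\,dr .
\end{aligned}
$$

In the last term, use $\bar E|\hat g_r|\le\kappa|\hat g_r|^2+\bar E^2/(4\kappa)$ and (18). This leaves

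$$
\int_{|\omega|\le\Lambda}\omega^2|\Gamma_s|^2\,d\omega\le K/\Lambda .
$$

Now split $\int|\hat w_s|^2$ at $|\omega|=\Lambda^{1/3}$ and use (19) again:

$$
\int|\hat w_s|^2\,d\omega\le2\Lambda^{2/3}\cdot\frac K\Lambda+\frac2\Lambda+\frac K{\Lambda^{1/3}}\le K\Lambda^{-1/3}.
$$

So $\|F_s-G_s\|_2\to0$, uniformly in $s\le2$ and in $T$.

*Step 4: The cutoff.* For $1\le s\le2$, the functions $G_s$ are uniformly Lipschitz and $F_s$ is monotone. A discrepancy of size $\varepsilon$ at one point therefore forces a discrepancy of at least $\varepsilon/2$ on an interval of length $\kappa\varepsilon$. Hence $\|F_s-G_s\|_\infty\to0$ uniformly as well.

For $T\le t\le2T$, counting the rejected members of $A$ and using (17) gives

$$
F_{t/T}\big(h(t)/\sqrt T\big)=\frac{N-C+n(t)}N=1-2\alpha+o(1).
$$

Thus $U(h(t)/\sqrt t)=U(z)+o(1)$, and so $h(t)/\sqrt t=z+o(1)$ uniformly. The intervals $[T,2T]$ cover the required range. ∎

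For the rest of the proof, fix $\varepsilon>0$. The constants $\eta$ and $\gamma$ will be chosen small in terms of $\varepsilon$.

**Upper bound.** By Lemmas 1 and 6, w.h.p. Lemma 3(a) applies with $T=\tau$, $y=z-\gamma$, $e_1=\eta$ and $e_2=1-2\eta$. So $n^*(\tau)$ is w.h.p. at most a random variable of mean

$$
N\tau^{-(1-3\eta)b(z-2\gamma)+o(1)}.
$$

Since $b$ is continuous, Markov's inequality shows that w.h.p.

$$
n^*(\tau)\le N\tau^{-\beta+\varepsilon}. \tag{20}
$$

In part (a) of the theorem, (14) holds and $t\ge\tau$, so (20) is the required upper bound. For part (b), apply (20) with $N^{1/\beta+c}$ in place of $\tau$. This value also satisfies (14). For small $\varepsilon$ the right side of (20) is then less than $1$, which proves (b).

**Lower bound in part (a).** Call a family $j\in B$ *secure* if its free walk satisfies

$$
\begin{aligned}
S_j(r)&>K_0\sqrt{r+1}&&\text{for }0\le r\le\tau^\eta,\\
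S_j(r)&>(z+\gamma)\sqrt r&&\text{for }\tau^\eta\le r\le\tau^{1-\eta},\\
S_j(r)&>K_0\sqrt{r+1}&&\text{for }\tau^{1-\eta}\le r\le\tau^{1+\eta}.
\end{aligned}
$$

These three events are increasing. By Harris's inequality and Lemma 2, a family is secure with probability at least

$$
\tau^{-(1-2\eta)b(z+\gamma)-K\eta+o(1)}\ge\tau^{-\beta-\varepsilon}.
$$

Different families are secure independently. Since $\tau\le N^{1/\beta-c}$, we have $N\tau^{-\beta-\varepsilon}\to\infty$ for small $\varepsilon$. So w.h.p. there are at least $\frac12N\tau^{-\beta-\varepsilon}$ secure families.

By the upper bound in (9) and by Lemma 6, w.h.p. the free walk of every secure family stays above $h$ until time $\tau^{1+\eta}$. Such a family is admitted in every one of these generations. This gives the lower bound when $t\le\tau^{1+\eta}$.

If $t>\tau^{1+\eta}$, then $\tau=\delta^{-2}$. By (1), the expected number of replacements after time $\tau^{1+\eta}$ is at most $KN\tau e^{-\kappa\tau^\eta}$. By Markov's inequality, w.h.p. there are fewer than $\frac14N\tau^{-\beta-\varepsilon}$ of them.

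In both cases $n(t)\ge\frac14N\tau^{-\beta-\varepsilon}$ w.h.p. Since $\varepsilon$ can be arbitrarily small, this and (20) prove part (a). ∎

### A.6 Proof of Corollary 1

For (a), take any sequence $\mu_k\uparrow m$ with $\mu_k<m$. By Theorem 2, we can choose $N_k\to\infty$ so large that:

- $(m-\mu_k)^{-2}\le N_k^{1/(2\beta)}$, and
- with probability at least $1/2$, the share $n(\infty)/C$ is within a factor $2$ of $s(\mu_k)$.

Theorem 3(a) with $t=\infty$ then gives $\log s(\mu_k)/\log(m-\mu_k)\to2\beta$.

For (b), apply Theorem 3 with $\mu=m$, first at $t=\lfloor N^{1/\beta-c}\rfloor$ and then at $t=\lceil N^{1/\beta+c}\rceil$, for arbitrarily small $c>0$.

For (c), apply Theorem 3 with $t=\infty$ and $\tau=N^{2x}$. ∎
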